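\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\boldv}{\mathbf{v}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldx}{\mathbf{x}}
\newcommand{\boldz}{\mathbf{z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_1}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Robust Coded Neurons\\From a Single Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neuron with binary inputs may change its output when just one synapse
fails. Raviv, Jain, Upadhyaya, Bruck, and Jiang showed that one parity bit
prevents this. For every neuron with $n$ weights in $\{\pm1\}$, the parity
code has relative distance $2/(n+1)$ and gives the correct output under any
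single erasure.

This note proves their theorem from one congruence, with no case analysis.
The weighted inputs of the coded neuron have a constant product, which forces
their sum, less the bias, to be $2$ modulo $4$. Hence no single erasure
changes the sign. Correctness needs no separate argument, because the
original neuron is what remains when the parity bit is erased. The extension
to integer weights, which those authors stated without proof, follows by
substitution.
\end{abstract}

\section{Introduction}\label{section:introduction}
Deep Neural Networks (DNNs) often run on hardware that may fail, and on inputs
that an adversary may alter. One defense is to encode the inputs of each
neuron and let the neuron compute directly on the noisy codeword. This
approach, called \textit{coded classification}, was introduced by Raviv, Jain,
Upadhyaya, Bruck, and Jiang~\cite{CodNN}. Their main
result~\cite[Lemma~7]{CodNN} is that the parity code protects every neuron
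with $\pm1$ weights, and thus every binarized neural network.

The proof in~\cite{CodNN} treats the parity bit as a correction to the
original neuron. Two auxiliary lemmas describe that neuron by a Hamming weight
and a threshold~\cite[Lemmas~5 and~6]{CodNN}. The corrected sum is then
estimated in four cases, according to the side of the threshold on which the
weight lies and whether it is adjacent to it. Correctness is obtained by
matching these cases with the original output, and robustness comes from a
geometric criterion~\cite[Thm.~1]{CodNN}.

This is the only earlier proof known to us. The approach was later reviewed
in~\cite{ITA,ITW}, whose full texts were not available to us for comparison.
A related work~\cite{Stabilization} improves average robustness by changing
the weights, and allows some loss of accuracy.

In this note the parity bit is treated like any other input, and the order of
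the argument is reversed. We first show that the coded neuron ignores any one
erasure, without asking which function it computes. We then identify that
function by erasing the parity bit. Since no input is ever compared with the
threshold, the threshold lemma, the four cases, and the geometric criterion
are all unnecessary.

The construction and the theorem are due to~\cite{CodNN}, and our arithmetic
tool is classical. The product of a given number of signs determines their sum
modulo~$4$, a fact familiar from the study of binary sequences
(e.g.,~\cite{TurynStorer}). In coding terms it is the reason why Hamming's
overall parity check makes all distances even~\cite{Hamming}. Our contribution
is to derive the entire theorem from this fact.

Section~\ref{section:preliminaries} recalls the model.
Section~\ref{section:parity} contains the proof, which uses no outside result,
and its extension to integer weights. Section~\ref{section:discussion} closes
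with two questions.

\section{Preliminaries}\label{section:preliminaries}
We follow the conventions of~\cite{CodNN}. The field $\bF_2$ is written as
$\{\pm1\}$, and all arithmetic is over~$\bR$. We let $\sign(a)=1$ for $a\ge0$
and $\sign(a)=-1$ otherwise, and write $\chi(\boldx)$ for the product of the
entries of~$\boldx$.

\subsection{Coded neurons}
A \textit{neuron} is a function $\tau(\boldx)=\sign(\boldx\boldw^\top-\theta)$
on $\bF_2^n$, with weights $\boldw\in\bR^n$ and bias $\theta\in\bR$. A
\textit{solution} $(E,\boldv,\mu)$ consists of an encoder
$E:\bF_2^n\to\bF_2^m$, weights $\boldv\in\bR^m$, and a bias $\mu\in\bR$. Its
\textit{coded neuron} outputs the sign of the \textit{score}
\begin{align*}
  S(\boldx)\triangleq\sum_{j=1}^m E(\boldx)_jv_j-\mu.
\end{align*}
We call the $m$ products $E(\boldx)_jv_j$ the \textit{terms}. An
\textit{erasure} deletes a term from the sum. The solution is
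\textit{$1$-robust} if for every $\boldx$ the output is $\tau(\boldx)$, both
with no erasure and with any one erasure.

\subsection{Minimum distance}
The \textit{minimum distance} $d$ of a solution is the $\ell_1$-distance
between $E(\bF_2^n)$ and the hyperplane
$\cH=\{\boldz\in\bR^m \mid \boldz\boldv^\top=\mu\}$, and its
\textit{relative distance} is $d/m$. All solutions that we construct have
$\boldv\in\bF_2^m$, in which case
\begin{align}\label{equation:distance}
  d=\min_{\boldx\in\bF_2^n}|S(\boldx)|.
\end{align}
Indeed, every $\boldz\in\cH$ satisfies
$|S(\boldx)|=|(E(\boldx)-\boldz)\boldv^\top|\le\onenorm{E(\boldx)-\boldz}$.
Equality holds at the point of $\cH$ obtained by subtracting $v_1S(\boldx)$
from the first entry of $E(\boldx)$.

\section{Robustness from a Congruence}\label{section:parity}
Let $\tau$ be a \textit{binary neuron}, i.e., one with $\boldw\in\bF_2^n$. The
values of $\boldx\boldw^\top$ are exactly $-n,-n+2,\ldots,n$. As
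in~\cite{CodNN}, we may therefore move the bias, without changing $\tau$, so
that
\begin{align}\label{equation:bias}
  \theta\in\{-n-1,-n+1,\ldots,n+1\}.
\end{align}
Then $\theta'\triangleq(n-\theta-1)/2$ is an integer. The
\textit{parity solution} of~\cite{CodNN} is $(E,\boldv,\theta)$, where
\begin{align*}
  E(\boldx)=(\boldx,\chi(\boldx))\quad\mbox{and}\quad
  \boldv=(\boldw,(-1)^{\theta'}\chi(\boldw)).
\end{align*}

\begin{theorem}[Raviv et al.~\cite{CodNN}]\label{theorem:parity}
For every binary neuron $\tau$, the parity solution computes $\tau$, is
$1$-robust, and has relative distance exactly $2/(n+1)$.
\end{theorem}

\begin{proof}
Fix $\boldx$. The $n+1$ terms are signs whose product is
$\chi(\boldx)^2\chi(\boldw)^2(-1)^{\theta'}=(-1)^{\theta'}$. So the number $k$
of negative terms has the parity of $\theta'$, and
\begin{align}
  S(\boldx)&=n+1-2k-\theta\nonumber\\
  &=2+2(\theta'-k)\equiv2\pmod 4.\label{equation:congruence}
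\end{align}
Thus $|S(\boldx)|\ge2$, and erasing any one term leaves the sign unchanged.
Erasing the last term leaves $\boldx\boldw^\top-\theta$, so this common sign
is $\tau(\boldx)$.

By~\eqref{equation:bias}, some $\boldx$ has $|\boldx\boldw^\top-\theta|=1$,
and hence $|S(\boldx)|\le2$. Therefore $d=2$ by~\eqref{equation:distance}.
\end{proof}

\begin{example}
For the neuron $\sign(x_1+x_2-x_3)$ of~\cite[Example~2]{CodNN}, the terms are
$x_1$, $x_2$, $-x_3$, and $x_1x_2x_3$. Their product is $-1$, so they always
split three against one. The majority survives the loss of any term, and the
loss of the fourth gives the original neuron.
\end{example}

The two consequences noted in~\cite{CodNN} are also quick. First, $E$ does not
depend on the neuron, so one correctly computed parity bit serves a whole
layer. By induction on the layers, a DNN of binary neurons coded in this way
keeps its output even if every neuron loses one incoming synapse.

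Second, no shorter encoder admits $1$-robust solutions for all binary neurons.
The neuron $\sign(\boldx\boldw^\top-(n-1))$ is positive only at
$\boldx=\boldw$, so the outputs of all binary neurons determine $\boldx$. If
these outputs survive the erasure of the last bit, then the other $m-1$ bits
determine $\boldx$, and $m\ge n+1$. This is Singleton's puncturing
argument~\cite{Singleton}.

\subsection{Integer weights}
Let $\boldw\in\bZ^n$ be nonzero and let $N=\onenorm{\boldw}$. Form
$\boldx_\boldw\in\bF_2^N$ by writing each $x_i$ exactly $|w_i|$ times, and
form $\1_\boldw\in\bF_2^N$ from the signs $\sign(w_i)$ in the same way. For
$\theta\in\{-N-1,-N+1,\ldots,N+1\}$ put $\theta'=(N-\theta-1)/2$. The
\textit{generalized parity solution} of~\cite[Thm.~2]{CodNN} is
$(E_\boldw,\boldv,\theta)$, where
\begin{align*}
  E_\boldw(\boldx)&=\Big(\boldx_\boldw,\prod_{i=1}^nx_i^{w_i\bmod2}\Big),\\
  \boldv&=(\1_\boldw,(-1)^{\theta'}\chi(\1_\boldw)).
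\end{align*}

\begin{theorem}\label{theorem:integer}
The generalized parity solution is $1$-robust and has relative distance at
least $2/(N+1)$. Moreover, any real bias can be replaced, without changing
$\tau$, by a bias in the above set for which equality holds.
\end{theorem}

\begin{proof}
We have $\boldx\boldw^\top=\boldx_\boldw\1_\boldw^\top$, and the last entry of
$E_\boldw(\boldx)$ is $\chi(\boldx_\boldw)$. So this is the parity solution of
the binary neuron with weights $\1_\boldw$ and bias $\theta$, evaluated at
$\boldx_\boldw$, and Theorem~\ref{theorem:parity} gives the first claim.

Given a real bias $\theta$, replace it by $a-1$, where $a$ is the least value
of $\boldx\boldw^\top$ with $a\ge\theta$, or by $N+1$ if there is no such
value. All values of $\boldx\boldw^\top$ lie in $\{-N,-N+2,\ldots,N\}$, and
$N$ is attained. Hence the new bias is in the required set, $\tau$ is
unchanged, and some $\boldx$ now has $|\boldx\boldw^\top-\theta|=1$. At that
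point $|S(\boldx)|\le2$, so $d=2$.
\end{proof}

The statement in~\cite{CodNN} does not specify the bias for integer weights,
and some such choice is needed for equality. For instance, $n=1$, $w_1=5$, and
$\theta=0$ give $S(\boldx)=6x_1$ and $d=6$.

\section{Discussion and Future Research}\label{section:discussion}
The congruence~\eqref{equation:congruence} shows what the parity bit does: it
rounds the odd integer $\boldx\boldw^\top-\theta$ to its unique neighbor that
is $2$ modulo~$4$. It also explains the weight $(-1)^{\theta'}\chi(\boldw)$.
The opposite weight would round to a multiple of $4$, and would place the
inputs nearest to the threshold on the hyperplane itself. Two questions
suggest themselves:
\begin{enumerate}
  \item Can codes with stronger divisibility properties give equally short
  proofs of robustness against several erasures?
  \item The encoder of Theorem~\ref{theorem:integer} depends on the magnitudes
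  $|w_i|$. Which families of neurons with different magnitudes share a short
  encoder that satisfies a similar congruence?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{CodNN}
N.~Raviv, S.~Jain, P.~Upadhyaya, J.~Bruck, and A.~Jiang, ``CodNN -- Robust
neural networks from coded classification,'' in \emph{Proc. IEEE Int. Symp.
Inf. Theory (ISIT)}, 2020, pp.~2688--2693. Statement numbers refer to
arXiv:2004.10700.

\bibitem{ITA}
K.~Huang, N.~Raviv, S.~Jain, P.~Upadhyaya, J.~Bruck, P.~H. Siegel, and
A.~Jiang, ``Improve robustness of deep neural networks by coding,'' in
\emph{Proc. Inf. Theory and Applications Workshop (ITA)}, 2020.

\bibitem{ITW}
N.~Raviv, ``Robust neural computation from error correcting codes,'' in
\emph{Proc. IEEE Inf. Theory Workshop (ITW)}, April 2021.

\bibitem{Stabilization}
N.~Raviv, A.~Kelley, M.~Guo, and Y.~Vorobeychik, ``Enhancing robustness of
neural networks through Fourier stabilization,'' in \emph{Proc. Int. Conf.
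Machine Learning (ICML)}, 2021, arXiv:2106.04435.

\bibitem{TurynStorer}
R.~Turyn and J.~Storer, ``On binary sequences,'' \emph{Proc. Amer. Math.
Soc.}, vol.~12, pp.~394--399, 1961.

\bibitem{Hamming}
R.~W. Hamming, ``Error detecting and error correcting codes,'' \emph{Bell
Syst. Tech. J.}, vol.~29, no.~2, pp.~147--160, 1950.

\bibitem{Singleton}
R.~C. Singleton, ``Maximum distance $q$-nary codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~10, no.~2, pp.~116--118, 1964.

\end{thebibliography}

\end{document}
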